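# A SHORT PROOF OF THE LARSEN–HANSEN ERROR FORMULAS FOR REGULARIZED MODELS, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larsen and Hansen expanded the average training and generalization errors of a complete, quadratically regularized model to order $1/N$, and deduced the estimator *FPER*. This paper gives a short proof, under explicit regularity conditions, that uses one covariance matrix and no series for the inverse Hessian. For models linear in the weights, the formulas hold once a missing term is restored and input correlations are included. For smooth nonlinear models with a unique, interior, nondegenerate optimum in a compact convex weight set, there is a further error $O(|b|^3+|b|/N)$, where $b$ is the weight bias caused by regularization. The printed formulas are recovered when $b$ vanishes fast enough, and examples show that they can fail otherwise. The bias of *FPER* is computed in the linear case and, for noise with a finite fourth moment, bounded in the nonlinear case.

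## INTRODUCTION

The training error of a fitted model is an optimistic estimate of its generalization error. Akaike's *FPE* [2] corrects it by counting the weights, and Moody's *GPE* [13] uses an effective count for regularized models. The main result of Larsen and Hansen [11, Eq. (14)–(21)] expands the two errors separately. Two effective counts appear, and they determine the estimator *FPER*.

The derivation sketched in [11] expands both errors about the true weights, inserts a series for the inverse sample Hessian, and averages term by term. The proof given here is centered at the minimizer of the expected cost, where the sample gradient has mean zero. The quadratic terms are then traces against the covariance of that gradient. The single linear term is found by averaging the normal equation, and Cauchy–Schwarz disposes of the remainders.

The ingredients have a history. The choice of center and the trace formula for the difference of the errors are those of Takeuchi [15] and Murata, Yoshizawa and Amari [14]. Averaging an estimating equation to find a bias is classical [7], and the stability bound used for nonlinear models is standard in optimization [5]. For fixed inputs, both effective counts are familiar from linear smoothers [8]. Luo and Zhu [12] treat the difference of the errors for ridge regression with independent data, with remainders stated in probability. Chan and Ing [6] justify *FPE*-type expansions without regularization through uniform negative moments of the information matrix. They allow feedback from noise to input, which [11] and this paper exclude. Fixed-design upper bounds for regularized networks are given in [10].

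The statement in [11] is informal, and it is false if read literally. What is proved below therefore differs from it in three ways:

1. The unspecified regularity conditions are made explicit.
2. One missing term is restored, and the fourth order moments include input correlations.
3. The error of linearizing the network is bounded instead of being discarded.

The examples show why each change is needed.

## TRAINING AND GENERALIZATION

The data are $y(k)=g(x(k))+\varepsilon(k)$, $k=1,\dots,N$, and the model is $f(x;w)$ with $w\in W\subseteq\mathbb R^m$. The first two assumptions are those of [11].

**Assumption 1** *The input sequence is strictly stationary and strongly mixing. The noise sequence is independent of it, strictly stationary and uncorrelated, with mean zero and variance $\sigma^2<\infty$.*

**Assumption 2** *The model is complete: $g=f(\cdot\,;w^\circ)$ for some $w^\circ\in W$.*

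For a symmetric positive semidefinite matrix $R$, put
$$S_N(w)=\frac1N\sum_{k=1}^N\,[y(k)-f(x(k);w)]^2,\qquad G(w)=E\,S_N(w),\qquad D=S_N-G,$$
$$C_N(w)=S_N(w)+w^\top Rw,\qquad C(w)=G(w)+w^\top Rw .$$
Let $\hat w$ be a measurable minimizer of $C_N$ on $W$, and let $w^*$ minimize $C$. The average generalization error is $\Gamma=E\,G(\hat w)$.

Write $H_N(w)$, $H(w)$, $J_N(w)$, $J(w)$ for half the Hessians of $S_N$, $G$, $C_N$, $C$. An omitted argument means $w^\circ$. Thus $H=E\,\psi\psi^\top$ with $\psi=\nabla_wf(x;w^\circ)$, and $J=H+R$. Define
$$\Theta=H_N-H,\qquad b=J^{-1}Rw^\circ .$$
The matrix $R$ is nonrandom. It may depend on $N$, provided $R$ and $J^{-1}$ stay bounded. All statements concern large $N$, and constants do not depend on $N$. The Euclidean or spectral norm is $|\cdot|$, and $\|X\|=(E|X|^2)^{1/2}$.

**Assumption 3** *One of the following holds.*

**(A) Linear case.** *$W=\mathbb R^m$, $f(x;w)=g(x)+\psi(x)^\top(w-w^\circ)$ and $E|\psi|^4<\infty$. The matrix $J_N$ is almost surely invertible, and the sequences $|J_N^{-1}|$ and $N|b|^2|\Theta|^2(1+|J_N^{-1}|^2)$ are uniformly integrable.*

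**(B) Nonlinear case.** *$W$ is compact and convex, $f(x;\cdot)$ is $C^2$, and $G$ is $C^3$ and may be differentiated twice under the expectation. For some $c>0$, $W$ contains the ball of radius $c$ about $w^*$, and*
$$C(w)-C(w^*)\ge c\,|w-w^*|^2\quad\text{on }W. \tag{1}$$
*With $\eta=\max_W(|\nabla D|+|\nabla^2D|)$, the sequence $N\eta^2$ is uniformly integrable.*

Case A includes the linearized network. This is what the formulas of [11] describe, since they contain no second derivative of $f$. Case B concerns the network itself. For fixed $R$, Eq. (1) says that the minimizer is unique in $W$ and has a nonsingular Hessian.

The integrability conditions concern the data and assume nothing about $\hat w$. They follow from ordinary moment and mixing conditions.

**Proposition 1** *Suppose that the inputs are independent and $s=2$, or that their mixing coefficients satisfy $\sum_\tau\alpha(\tau)^{1-2/s}<\infty$ for some $s>2$.*

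*(i) A linear model satisfies (A) if $E|\psi|^{2s}<\infty$ and $R^{-1}$ exists and is bounded. It satisfies (A) for any bounded $R$ if the $\psi(x(k))$ are independent centered Gaussian vectors with nonsingular covariance.*

*(ii) In (B), $N\eta^2$ is uniformly integrable if the noise samples are independent, $f(x;\cdot)$ is $C^{m+2}$, and $f$ and its $w$-derivatives up to that order are bounded on $W$ by some $F(x)$ with $EF^{2s}<\infty$.*

In particular, a linear model with independent inputs and fixed positive weight decay needs only the fourth moments already assumed in [11].

## ESTIMATING THE AVERAGE GENERALIZATION ERROR

**Definition 1** *An estimator $\hat\Gamma$ is consistent if $\hat\Gamma-\Gamma\to0$ in probability. It is unbiased to order $1/N$ if $E\hat\Gamma-\Gamma=o(1/N)$.*

Let $H_*=H(w^*)$, $J_*=J(w^*)$, and
$$\delta=\hat w-w^*,\qquad z=-\tfrac12\nabla D(w^*),\qquad V=E\,zz^\top .$$
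In both cases $w^*$, $H_*$ and $J_*^{-1}$ are bounded, and $\nabla G(w^*)=-2Rw^*$. Define remainders $r,r_1,r_2$ by the identities
$$J_*\delta=z-r, \tag{2}$$
$$D(w^*)-D(\hat w)=2z^\top\delta+r_1, \tag{3}$$
$$G(\hat w)-G(w^*)=-2(Rw^*)^\top\delta+\delta^\top H_*\delta+r_2. \tag{4}$$

**Lemma 1** *Suppose that $\|z\|=O(N^{-1/2})$, and that $|r|\le\rho$ and $|r_1|,|r_2|\le\rho|\delta|$ for some $\rho$ with $\|\rho\|=o(N^{-1/2})$. Then*
$$\Gamma-E\,S_N(\hat w)=2\operatorname{tr}(J_*^{-1}V)+o(1/N), \tag{5}$$
$$\Gamma=G(w^*)+\operatorname{tr}(J_*^{-1}H_*J_*^{-1}V)+2(Rw^*)^\top J_*^{-1}Er+o(1/N). \tag{6}$$

*Proof.* Average Eq. (3) and (4). By Eq. (2), $\|\delta-J_*^{-1}z\|=o(N^{-1/2})$, so $\|\delta\|=O(N^{-1/2})$. By Cauchy–Schwarz, it costs $o(1/N)$ to drop $r_1,r_2$ and to replace $\delta$ by $J_*^{-1}z$ in $z^\top\delta$ and $\delta^\top H_*\delta$. Finally, $E\,D(w^*)=0$, and $Ez=0$ gives $E\delta=-J_*^{-1}Er$. ∎

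The appendix verifies the hypotheses of the lemma and evaluates the traces. To state the result, put
$$m_1=\operatorname{tr}(HJ^{-1}),\qquad m_2=\operatorname{tr}(HJ^{-1}HJ^{-1}),$$
$$K_1=N\,E[\Theta J^{-1}\Theta],\qquad K_2=N\,E[\Theta J^{-1}HJ^{-1}\Theta],$$
$$M=b^\top\Big(H+\frac{K_2}N\Big)b,\qquad M'=M-\frac2N\,b^\top K_1b,\qquad L=\frac2N\,b^\top HJ^{-1}K_1b .$$
For a linear model with independent inputs, $K_1,K_2,M,M'$ are exactly the quantities of [11]. For dependent inputs, $K_1$ and $K_2$ also contain the lagged covariances.

**Theorem 1** *Under Assumptions 1–3, in case A,*
$$E\,S_N(\hat w)=\sigma^2\Big(1-\frac{2m_1-m_2}N\Big)+M'+L+o(1/N), \tag{7}$$
$$\Gamma=\sigma^2\Big(1+\frac{m_2}N\Big)+M+L+o(1/N). \tag{8}$$
*In case B, both formulas hold with the additional error $O(|b|^3+|b|/N)$.*

These are Eq. (14), (15) of [11] with $L$ added. The term $L$ comes from the difference between $E\hat w$ and $w^*$. A related effect is called self-induced regularization in high-dimensional ridge regression [3].

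The formulas hold exactly as printed in [11] in each of these situations:

- $Rw^\circ=0$, in either case.
- $b\to0$ in case A, with $K_1$ bounded, as [11] assumes.
- $b=o(N^{-1/3})$ in case B.

For nonsingular $H$, weight decay of order $1/N$, the size recommended in [11], gives $b=O(1/N)$.

Let $\hat m_1,\hat m_2$ be $m_1,m_2$ computed from $H_N(\hat w)$ and $J_N(\hat w)$. As in [11], the latter matrix is assumed invertible. The estimator is
$$\mathit{FPER}=\frac{N+\hat m_2}{N-2\hat m_1+\hat m_2}\,S_N(\hat w).$$

**Theorem 2** *Let Assumptions 1–3 hold, and in case B let $E\varepsilon^4<\infty$. Then*
$$E\,\mathit{FPER}-\Gamma=\begin{cases}\dfrac2N\,b^\top(m_1H-K_1)\,b+o(1/N)&\text{in case A},\\[2mm] O(|b|/N)+o(1/N)&\text{in case B}.\end{cases} \tag{9}$$
*FPER is consistent if $N^{-1}\sum_k\varepsilon(k)^2\to\sigma^2$ in probability, for instance if the noise is ergodic.*

In case A, *FPER* is thus unbiased to order $1/N$ whenever $M$ and $M'$ are $o(1/N)$, so that they can be neglected as in [11]. In both cases it also suffices that $b\to0$, at any rate, with $K_1$ bounded.

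## OPTIMIZING THE WEIGHT DECAY PARAMETER

The term $L$ does not change the weight decay rule of [11]. Take a linear model with $R=\kappa I$, $NE|\Theta|^2$ bounded and $Hw^\circ\ne0$. Since $\psi$ lies in the range of $H$ almost surely, the explicit terms of Eq. (8) can be computed on that range, where they are smooth at $\kappa=0$.

The terms containing $K_1,K_2$ have the form $\kappa^2h_N(\kappa)/N$, with $h_N$ and $h_N'$ bounded near zero. The derivative of the sum of the explicit terms is therefore
$$-\frac{2\sigma^2}N\operatorname{tr}H^++2\kappa\,(w^\circ)^\top H^+w^\circ+O(\kappa^2+\kappa/N),$$
where $H^+$ is the pseudoinverse. It vanishes at
$$\kappa_{\rm opt}=\frac{\sigma^2}N\,\frac{\operatorname{tr}H^+}{(w^\circ)^\top H^+w^\circ}+O(N^{-2}).$$
As in [11], this optimizes the explicit terms only.

## EXAMPLES

All three examples have one weight, with $w^\circ=1$.

**The term $L$ is needed.** Let $f=wx$ and $R=1$, with bounded independent inputs, $Ex^2=1$ and $\operatorname{Var}x^2=v$. Then
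$$\hat w-1=\frac{N^{-1}\sum_kx(k)\varepsilon(k)-1}{2+\Theta}.$$
Since $(2+\Theta)^{-2}=\frac14-\frac14\Theta+\frac3{16}\Theta^2+O(|\Theta|^3)$, direct averaging gives
$$\Gamma=\sigma^2\Big(1+\frac1{4N}\Big)+\frac14+\frac{3v}{16N}+o(1/N).$$
Here $M=\frac14+\frac v{16N}$, so the printed formula falls short by $L=\frac v{8N}$. For inputs with finite-range dependence, the same calculation holds with $v=\lim NE\Theta^2$, so lagged covariances matter. For $x=\pm1$, the bias of *FPER* is $\frac1{4N}+o(1/N)$. Its unbiasedness therefore requires a condition on $b$.

**Curvature contributes at order $|b|^3$.** Let there be no noise, and let $f=t+t^2$ with $t=w-1\in[-0.1,0.1]$. For small fixed $R=\kappa>0$, the minimizer solves $t+2t^2=-\kappa$. Hence $\Gamma=\kappa^2+2\kappa^3+O(\kappa^4)$, whereas $M=\kappa^2-2\kappa^3+O(\kappa^4)$ and $L=0$. The discrepancy does not decrease with $N$.

**Assumptions 1 and 2 alone are insufficient.** Let $f=wx$ and $R=1/N$, with no noise. Let $x(k)\in\{0,1\}$ mark the events of a stationary aperiodic renewal process whose gaps exceed $n$ with probability of order $n^{-3/2}$. This input is strongly mixing, being a function of a stationary, irreducible, aperiodic countable Markov chain. With probability of order $N^{-1/2}$, all training inputs vanish and $\hat w=0$. Thus $\Gamma$ is at least of order $N^{-1/2}$, while Eq. (8) would give $o(1/N)$.

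## CONCLUSION

Under Assumptions 1–3, the corrected Larsen–Hansen formulas follow by averaging three identities centered at $w^*$. The two effective numbers of weights are the noise parts of two traces against the same gradient covariance. The missing term comes from the mean of the normal equation. The argument also covers smooth nonlinear networks, up to a curvature error that cannot in general be omitted.

## APPENDIX

Put $\xi=-\frac12\nabla D(w^\circ)=N^{-1}\sum_k\psi(x(k))\varepsilon(k)$. By Assumption 1, given the inputs, $\xi$ has mean zero and covariance $\sigma^2N^{-2}\sum_k\psi(x(k))\psi(x(k))^\top$. In particular, $E\,\xi\xi^\top=\sigma^2H/N$.

### Proof of Theorem 1, case A

The costs are quadratic, so $H_*=H$, $J_*=J$ and
$$w^*=w^\circ-b,\qquad Rw^*=Hb,\qquad G(w^*)=\sigma^2+b^\top Hb,\qquad z=\xi+\Theta b .$$
Hence
$$V=\sigma^2H/N+E[\Theta bb^\top\Theta]=O(1/N). \tag{10}$$
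The normal equation is $J_N\delta=z$. Thus $r=\Theta\delta=\Theta J_N^{-1}z$, $r_1=-\delta^\top r$ and $r_2=0$. Take $\rho=|r|$. Conditioning on the inputs and using $H_N\preceq J_N$ gives
$$N\|r\|^2\le\sigma^2\operatorname{tr}E[\Theta J_N^{-1}\Theta]+E\big[\,|\Theta J_N^{-1}|^2\,N|\Theta b|^2\,\big]. \tag{11}$$
By the ergodic theorem, $\Theta\to0$, and so $J_N^{-1}-J^{-1}\to0$ almost surely. Moreover,
$$E[\Theta J_N^{-1}\Theta]=J\,E[J_N^{-1}-J^{-1}]\,J,\qquad \Theta J_N^{-1}=I-JJ_N^{-1}.$$
Both terms of Eq. (11) therefore tend to zero by the uniform integrability in (A), and Lemma 1 applies.

By Eq. (10), the traces in Eq. (5) and (6) are $(\sigma^2m_1+b^\top K_1b)/N$ and $(\sigma^2m_2+b^\top K_2b)/N$. Since $r=\Theta J^{-1}(z-r)$ and $E[\Theta J^{-1}z]=K_1b/N$, the linear term is
$$2b^\top HJ^{-1}Er=L+O(|b|\,\|\Theta\|\,\|r\|)=L+o(1/N).$$
So Eq. (6) is Eq. (8), and subtracting Eq. (5) gives Eq. (7). ∎

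### Proof of Theorem 1, case B

*Remainders.* We have $|z|\le\eta$ and $\|\eta\|=O(N^{-1/2})$. Since $C_N(\hat w)\le C_N(w^*)$, Eq. (1) gives
$$c|\delta|^2\le C(\hat w)-C(w^*)\le D(w^*)-D(\hat w)\le\eta|\delta| .$$
As $W$ is bounded, $|\delta|=O(\min(\eta,1))$. Taylor's theorem then gives $r_1,r_2=O(\eta|\delta|^2)$.

If $|\delta|<c$, then $\hat w$ is interior, and
$$0=\tfrac12\nabla C_N(\hat w)=J_*\delta-z+O(|\delta|^2+\eta|\delta|).$$
If $|\delta|\ge c$, use $r=z-J_*\delta=O(\eta)$. In either event $r=O(\eta|\delta|)$.

Take $\rho$ to be a sufficiently large constant times $\eta|\delta|$. Then $N\|\rho\|^2\to0$, because $N\eta^2$ is uniformly integrable while $|\delta|$ is bounded and tends to zero in probability. So Lemma 1 applies. Also $Er=O(E\eta^2)=O(1/N)$.

*Evaluation.* Let $\Delta=w^*-w^\circ$. Since $G(w^\circ)\le G(w^*)$,
$$c|\Delta|^2\le C(w^\circ)-C(w^*)\le-2(Rw^\circ)^\top\Delta,$$
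so $\Delta=O(|b|)$. Stationarity gives $-Rw^*=\frac12\nabla G(w^*)=H\Delta+O(|b|^2)$. Hence $Rw^*=O(|b|)$ and $\Delta=-b+O(|b|^2)$. Consequently
$$G(w^*)=\sigma^2+b^\top Hb+O(|b|^3),\qquad H_*=H+O(|b|),\qquad J_*^{-1}=J^{-1}+O(|b|).$$
Further, $z=\xi+O(\eta|b|)$, so $V=\sigma^2H/N+O(|b|/N)$. Lemma 1 now reads
$$\Gamma-E\,S_N(\hat w)=2\sigma^2m_1/N+O(|b|/N)+o(1/N), \tag{12}$$
$$\Gamma=\sigma^2(1+m_2/N)+b^\top Hb+O(|b|^3+|b|/N)+o(1/N).$$
Since $|\Theta|\le\eta$, both $M+L$ and $M'+L$ equal $b^\top Hb+O(|b|^2/N)$. This proves the claim. ∎

### Proof of Theorem 2

Let $\mu_i$ be the eigenvalues of the symmetric matrix $R^{1/2}J_N(\hat w)^{-1}R^{1/2}$. Then $\hat m_j=\sum_i(1-\mu_i)^j$, so
$$\mathit{FPER}=\Big(1+\frac{2q}N\Big)S_N(\hat w),\qquad q=\frac{N\,(m-\sum_i\mu_i)}{N-m+\sum_i\mu_i^2}.$$
The denominator is at least $N-m$ and at least $2\sqrt{N-m}\,\max_i|\mu_i|$. Thus $q=O(\sqrt N)$ for every sample. Also
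$$0\le S_N(\hat w)\le C_N(w^\circ)=N^{-1}\sum_k\varepsilon(k)^2+O(1).$$
So $S_N(\hat w)$ is uniformly integrable, and $\|S_N(\hat w)\|$ is bounded if $E\varepsilon^4<\infty$.

In case A, $0\le\mu_i\le1$, and $q-m_1$ is bounded and tends to zero in probability. Hence
$$E[qS_N(\hat w)]=m_1(\sigma^2+b^\top Hb)+o(1).$$
Multiply by $2/N$ and subtract $\Gamma-E\,S_N(\hat w)=2(\sigma^2m_1+b^\top K_1b)/N+o(1/N)$. This gives Eq. (9).

In case B, $J_N(\hat w)=J_*+O(\eta)$. For a small fixed $\eta_0>0$, it follows that $q=m_1+O(\eta+|b|+1/N)$ when $\eta\le\eta_0$. Uniform integrability gives $P(\eta>\eta_0)=o(1/N)$. Since $q^2=O(N)$, we obtain $\|q-m_1\|=O(|b|)+o(1)$. By Cauchy–Schwarz,
$$E[qS_N(\hat w)]=m_1\sigma^2+O(|b|)+o(1),$$
and Eq. (12) gives Eq. (9).

For consistency, Eq. (3) and (4) show that $G(\hat w)-G(w^*)$ and $D(\hat w)-D(w^*)$ tend to zero in mean. The difference $D(w^*)-D(w^\circ)$ equals $2\xi^\top b+b^\top\Theta b$ in case A and is $O(\eta)$ in case B, so it tends to zero in probability. Hence $S_N(\hat w)-\Gamma-D(w^\circ)\to0$ in probability. It remains to note that $D(w^\circ)=N^{-1}\sum_k\varepsilon(k)^2-\sigma^2$ and $q/N\to0$. ∎

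### Proof of Proposition 1

Let $X(k)$ be centered and strictly stationary, and put $T_N=N^{-1/2}\sum_kX(k)$. Two classical results are used.

- Let $X(k)=h(x(k))$ with $E|X|^s<\infty$, and let the inputs be as in the proposition. Then $ET_N^2\le\text{const}\cdot(E|X|^s)^{2/s}$, the variances $ET_N^2$ converge, and $T_N$ converges in law to a centered, possibly degenerate, normal variable with the limiting variance [9, Theorems 17.2.2 and 18.5.3]. For independent inputs this is the ordinary central limit theorem.
- Let $X(k)$ be an ergodic, square integrable martingale difference sequence. Then $ET_N^2=EX^2$, and $T_N$ converges in law to $\mathcal N(0,EX^2)$ [4]. This covers $\varepsilon(k)h(x(k))$ when the noise samples are independent and $Eh^2<\infty$.

In both situations $T_N^2$ is uniformly integrable, since it converges in law and its mean converges to the mean of the limit.

(i) The first result, applied to the entries of $\Theta$, shows that $N|\Theta|^2$ is uniformly integrable. Together with $|J_N^{-1}|\le|R^{-1}|$, this gives (A).

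In the Gaussian case, $|J_N^{-1}|\le|H_N^{-1}|$, and each diagonal entry of $H^{1/2}H_N^{-1}H^{1/2}$ has the law of $N/\chi^2_{N-m+1}$. Every fixed moment of $|J_N^{-1}|$ and of $\sqrt N|\Theta|$ is therefore bounded for large $N$, which again gives (A).

(ii) We use Sobolev's inequality, a standard device for such suprema (see, e.g., [16]). On a compact convex body in $\mathbb R^m$, every $C^m$ function $h$ satisfies $\max h^2\le\text{const}\cdot\sum_{|\beta|\le m}\int(\partial^\beta h)^2$ [1, Theorem 4.12]. Thus
$$N\eta^2\le\text{const}\cdot\sum_{1\le|\beta|\le m+2}\int_WN\,(\partial^\beta D(w))^2\,dw. \tag{13}$$
With $d_k=g(x(k))-f(x(k);w)$,
$$D(w)=D(w^\circ)+\frac1N\sum_k(d_k^2-Ed_k^2)+\frac2N\sum_k\varepsilon(k)d_k .$$
The two results above apply to the derivatives of the two sums. So each integrand in Eq. (13) is uniformly integrable for fixed $w$, and its mean is bounded uniformly in $w$ and $N$.

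It follows that $NE\eta^2$ is bounded. By bounded convergence in $w$, also $E[N\eta^2\mathbf 1_{A_N}]\to0$ whenever $P(A_N)\to0$. These two facts give uniform integrability. ∎
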